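# Near-Optimal Asynchronous Composition Optimization on Workers of Arbitrary Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous variance reduced methods for strongly convex finite-sum composition problems are known to converge linearly when the delays are small relative to the dimension or to a sparsity parameter. We remove these restrictions and determine, up to a subpolynomial factor, the optimal running time on every collection of workers with fixed bounds on their computation times. The answer is a maximum over batch sizes: the time needed to collect a batch, multiplied by the square root of a condition number attached to that batch size. It is attained by one algorithm, AsyNVRSC, which does not know the speeds of the workers. The matching lower bound holds for all randomized asynchronous algorithms. For identical workers the gap between the two bounds is polylogarithmic. For workers of different speeds, the optimal time is not determined by the query complexity and the largest delay.

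## 1 Introduction

We study the finite-sum composition problem
$$\min_{x\in\mathbb R^{d_1}} f(x):=F(G(x)),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\qquad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j, \tag{1}$$
where $G_j:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $F_i:\mathbb R^{d_2}\to\mathbb R$ are continuously differentiable. The objective is $\mu$-strongly convex and $L_f$-smooth, but no component needs to be convex. Let $B_F,B_G$ bound the derivatives of the components, and let $L_F,L_G$ be the Lipschitz constants of these derivatives. Put
$$\kappa_f=\frac{L_f}{\mu},\quad \kappa_F=\frac{B_G^2L_F}{\mu},\quad \kappa_G=\frac{B_FL_G}{\mu},\quad \kappa=\max\{\kappa_f,\kappa_F,\kappa_G\},\quad N=n_1+n_2 .$$

Stochastic methods for composition problems were developed by Wang et al. (2017). Lian et al. (2017) added variance reduction and obtained $O(N+\kappa^3)$ queries for each halving of the error. Later bounds include $O(N+\kappa N^{2/3})$ (Zhang and Xiao 2019a), $O(N+\kappa\sqrt N)$ for $n_1=1$ (Zhang and Xiao 2019b), and $O(N+\kappa^{5/2})$ (Xu and Xu 2021). For an ordinary sum of $n$ nonconvex functions with a strongly convex average, the corresponding bound is $n+n^{3/4}\sqrt\kappa$ (Allen-Zhu 2018; Zhou and Gu 2019).

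Shen et al. (2018) gave asynchronous algorithms for (1). They retain the complexity $O(N+\kappa^3)$ when the delay is at most $\sqrt{d_1}$ in shared memory, or at most $\Delta^{-1/2}$ in a master-worker system with sparsity ratio $\Delta$. A single slow worker can violate either condition. Tyurin and Richtárik (2023) proposed to measure running time directly in terms of the worker speeds. In that model, Tyurin et al. (2024) treated nonconvex finite sums without composition, and proved optimality when the number of workers is at most the square root of the sample size.

This paper determines the running time of (1) for arbitrary worker speeds. Call outer queries type 1 and inner queries type 2. Let $t_\ell(m)$ be the time in which the workers can complete $m$ queries of type $\ell$. Define
$$\alpha_1(m)=1+\frac{\kappa_F}{\sqrt m},\qquad \alpha_2(m)=1+\frac{\kappa_G}{\sqrt m}+\min\Big\{\frac{\kappa_F}{\sqrt m},\ \frac{\sqrt{\kappa_F\kappa_G}}{m^{1/4}}\Big\},$$
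and $\kappa_\ell(m)=\min\{\kappa_f,\alpha_\ell(m)\}$. The quantity that governs the problem is
$$\boxed{\ \mathcal T=\sum_{\ell=1}^2\ \max_{1\le m\le n_\ell}\ t_\ell(m)\sqrt{\kappa_\ell(m)}\ }. \tag{2}$$

Our contributions are the following.

- We give an algorithm that halves the expected error in expected time $\mathcal T$ times $\kappa_f^{o(1)}$ and logarithmic factors. It needs no sparsity, no restriction on the delays and no knowledge of the speeds.
- We prove that every randomized algorithm needs time $\Omega(\mathcal T)$, in the worst case, to reduce the error by a fixed constant factor.
- For $W$ workers of unit speed we obtain $\widetilde O\big((N+N^{3/4}\sqrt\kappa)/W+\sqrt\kappa\big)$ for every $W$. For unequal speeds we give examples in which (2) differs polynomially from what query counts and delay bounds predict.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_S$ for projection onto $S$, and $[n]=\{1,\dots,n\}$. For a finite family, $\operatorname{rms}_j\|X_j\|$ is the square root of the average of $\|X_j\|^2$. The letters $C,c$ denote positive absolute constants whose values may change.

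## 2 Preliminary: AsyVRSC and the Time Model

The AsyVRSC algorithms of Shen et al. (2018) alternate two phases. The first computes $G$, $\nabla G$ and $\nabla f$ at a snapshot. In the second, workers correct these quantities by mini-batches at possibly outdated points. The estimates therefore live on two time scales, that of the snapshot and that of the updates. Our algorithm uses a whole range of scales.

A type 1 query $(i,y)$ returns $F_i(y)$ and $\nabla F_i(y)$. A type 2 query $(j,x)$ returns $G_j(x)$ and $\nabla G_j(x)$. Each type has a finite pool of workers, and a worker handles one query at a time. Worker $w$ of pool $\ell$ needs time at most $\tau_{\ell,w}>0$ per query. A machine that serves both types appears in both pools; sharing its time equally between them costs a factor of two.

Whenever a worker is free, the algorithm may give it a query that depends on all answers completed so far. Communication and arithmetic outside the queries are not charged. Set
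$$t_\ell(m)=\min\Big\{t:\ \sum_w\lfloor t/\tau_{\ell,w}\rfloor\ge m\Big\}.$$
This function is nondecreasing, and $t_\ell(km)\le k\,t_\ell(m)$ for integers $k\ge1$.

We are given a point $\tilde x^0$ and a number $R$ with $f(\tilde x^0)-f^*\le\mu R^2/2$, where $f^*=\min f$. Let $\mathcal X$ be the ball of radius $6R$ about $\tilde x^0$, and let $\mathcal Y$ be the ball of radius $6B_GR$ about $G(\tilde x^0)$. Queries are made in these balls.

## 3 Our Algorithm

We call the method AsyNVRSC, where N stands for nested. Its ingredients have the following sources.

- The random assignment of tasks follows Tyurin et al. (2024).
- Each stage runs the accelerated proximal point method (Güler 1992; Lin et al. 2015). Using such loops to separate oracle costs is the idea of sliding (Ivanova et al. 2020; Kovalev et al. 2022).
- The estimators combine SARAH (Nguyen et al. 2017), nested variance reduction (Zhou et al. 2018), and the Jacobian correction of inner values used by Zhang and Xiao (2020).

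### 3.1 Collecting a Batch

A batch of queries is posted as a table with one slot per query. Each worker of the relevant pool repeatedly picks a uniformly random slot, evaluates it and writes the answer. The batch ends when all slots are filled, and late answers are discarded.

The table may be kept in shared memory or by a master. No particular worker is ever waited for. The contents of a completed table do not depend on the timing, so computation times may depend on the samples.

### 3.2 Nested Stages

Let $\bar\kappa=16\kappa_f$ and choose $q\in[2,\bar\kappa]$. Let $1=a_1<\dots<a_D=\kappa_f$ be the distinct values among the powers of $q$ in $[1,\kappa_f]$ and the five numbers
$$\kappa_1(n_1),\quad\kappa_1(1),\quad\kappa_2(n_2),\quad\kappa_2(1),\quad\kappa_f .$$
Then $a_{i+1}\le qa_i$ and $D\le 6+\log\kappa_f/\log q$. For a sufficiently large absolute constant $C_0$, set
$$\zeta=C_0\log\big(\bar\kappa N(d_1+d_2)\big),\qquad Z=2^{21D}\zeta^2,$$
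$$\lambda_0=\mu,\qquad \lambda_i=2^{14i}Z^2a_i\mu\quad(i\ge1),\qquad \theta_i=\sqrt{\lambda_i/\lambda_{i+1}}\le2^{-7}.$$

All stages act on one global variable $x$. A stage has a *depth* $i$, an objective $h$ and a *radius* $r$. The function $h$ is $\lambda_i$-strongly convex, and $h-f$ is a known quadratic. Stages of depth $D$ are called *leaves*.

Each stage of positive depth has a *record* $(\hat G,\hat J,\hat U)$. It estimates $(G(x),\nabla G(x),\nabla F(G(x)))$ at the point where the stage starts.

> **Algorithm 1: AsyNVRSC.** For $s=0,1,2,\dots$:
>
> 1. **Phase 1.** Compute $f(\tilde x^s)$ and $\nabla f(\tilde x^s)$ by full batches. Set $x=\tilde x^s$ and $r=\min\{R,\|\nabla f(\tilde x^s)\|/\mu\}$.
> 2. **Phase 2.** For $0\le j<\lceil\log_2(2\sqrt{\kappa_f})\rceil$, call $\mathrm{Stage}(0,f,2^{-j}r)$.
> 3. Compute $f(x)$. Let $\tilde x^{s+1}$ be whichever of $x$ and $\tilde x^s$ has the smaller value.

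> **Algorithm 2: $\mathrm{Stage}(i,h,r)$.**
>
> 1. If $i\ge1$, form the record as in Section 3.3.
> 2. If $i=D$, let $\bar U$ be the projection of $\hat U$ onto $\{\|u\|\le B_F\}$, set
> $$x\leftarrow\Pi_{\mathcal X}\Big(x-\frac{\hat J^{\top}\bar U+\nabla(h-f)(x)}{\lambda_D+L_f}\Big),$$
> and return.
> 3. Otherwise put $\theta=\theta_i$ and $x_{-1}=x_0=x$. For $0\le k<\lceil4/\theta\rceil$:
>    - set $\bar x_k=x_k+\frac{1-\theta}{1+\theta}(x_k-x_{k-1})$ and $h_k=h+\frac{\lambda_{i+1}-\lambda_i}{2}\|\cdot-\bar x_k\|^2$;
>    - for $0\le j<\lceil\log_2(260/\theta)\rceil$, call $\mathrm{Stage}(i+1,h_k,13\theta r\,2^{-j})$;
>    - set $x_{k+1}=x$.

### 3.3 Records

Records of depth 1 are computed exactly. Now consider a stage of depth $i\in[D-1]$ and radius $r$. Number its children $0,1,\dots$ in order of execution. Let $s_k$ be the radius and $x^{(k)}$ the starting point of child $k$.

Child $0$ inherits the record of its parent. For child $k\ge1$ we form the inner part $(\hat G_k,\hat J_k)$ first and the outer part $\hat U_k$ second. Write $\hat y_k=\Pi_{\mathcal Y}(\hat G_k)$.

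If $a_i<\alpha_\ell(n_\ell)$, type $\ell$ is *exact* at depth $i$. For $\ell=2$ this means $\hat G_k=G(x^{(k)})$ and $\hat J_k=\nabla G(x^{(k)})$. For $\ell=1$ it means $\hat U_k=\nabla F(\hat y_k)$.

Otherwise let
$$m=m_{\ell,i}=\min\{m'\in[n_\ell]:\alpha_\ell(m')\le a_i\},\qquad b=\big\lceil m\sqrt{a_i/a_{i+1}}\,\big\rceil\le m .$$
If $m\ge2$, draw fresh independent uniform indices $j_1,\dots,j_b\in[n_\ell]$ and define the truncated average
$$\operatorname{Avg}_A[X_j]=\frac1b\sum_{p=1}^bX_{j_p}\,\mathbf 1\big\{\|X_{j_p}\|\le\sqrt m\,A\,s_{k-1}\big\}.$$
If $m=1$, make no query and put $\operatorname{Avg}_A=0$.

Let $e_k=x^{(k)}-x^{(k-1)}$ and $\beta_i=\mathbf 1\{a_i\ge\kappa_G\}$. The updates are
$$\hat J_k=\hat J_{k-1}+\operatorname{Avg}_{A_J}\big[\nabla G_j(x^{(k)})-\nabla G_j(x^{(k-1)})\big], \tag{3}$$
$$\hat G_k=\hat G_{k-1}+\beta_i\hat J_{k-1}e_k+\operatorname{Avg}_{A_G}\big[G_j(x^{(k)})-G_j(x^{(k-1)})-\beta_i\nabla G_j(x^{(k-1)})e_k\big], \tag{4}$$
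$$\hat U_k=\hat U_{k-1}+\operatorname{Avg}_{A_U}\big[\nabla F_j(\hat y_k)-\nabla F_j(\hat y_{k-1})\big]. \tag{5}$$
Here $A_J=4L_G$ and $A_U=Z\mu(1+\kappa_F)/B_G$. We take $A_G=4B_G$ if $\beta_i=0$ and $A_G=8L_Gr$ if $\beta_i=1$. A sampled update of either type uses one batch of $2b$ queries.

## 4 Theoretical Analysis

We first bound the running time of AsyNVRSC and then give the lower bound. All proofs are in the appendices.

### 4.1 Upper Bound

**Assumption 1 (Lipschitz Gradient).** $\nabla f$ is $L_f$-Lipschitz. For $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,
$$\operatorname{rms}_i\|\nabla F_i(y)-\nabla F_i(y')\|\le L_F\|y-y'\|,\qquad \operatorname{rms}_j\|\nabla G_j(x)-\nabla G_j(x')\|\le L_G\|x-x'\|.$$

**Assumption 2 (Strong Convexity).** $f$ is $\mu$-strongly convex.

**Assumption 3 (Bounded Gradient).** We have $\operatorname{rms}_i\|\nabla F_i\|\le B_F$ on $\mathcal Y$ and $\operatorname{rms}_j\|\nabla G_j\|\le B_G$ on $\mathcal X$.

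All constants are positive and known. Shen et al. (2018) impose these bounds on each component and on the whole space. We need them only in mean square and on balls. Some localization is necessary, because a strongly convex function on $\mathbb R^{d_1}$ has an unbounded gradient. Note that $G(\mathcal X)\subseteq\mathcal Y$.

The first lemma is the only place where the workers enter.

**Lemma 1.** A batch of $m$ queries of type $\ell$ is completed in expected time at most $(4+\ln m)\,t_\ell(m)$.

For the objective $h$ of a stage of depth $i$, let $\rho_h(x)=\sqrt{2(h(x)-\min h)/\lambda_i}$. This bounds the distance from $x$ to the minimizer of $h$. Call a leaf of radius $r$ *accurate* if $\|\hat J^\top\bar U-\nabla f(x)\|\le\lambda_Dr/3$ at its starting point.

**Lemma 2.** Consider an initial segment of an outer loop in which every executed leaf step is accurate. In this segment, every stage $(i,h,r)$ starts with $\rho_h(x)\le r$ and keeps $x$ within distance $4r$ of its starting point. If the stage ends, it ends with $\rho_h(x)\le r/2$.

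The next two lemmas control the estimators.

**Lemma 3.** Fix a stage of radius $r$ and one of the updates (3)–(5) used for its children, with parameters $m$ and $A$. Let $X_{k,j}$ be the bracketed term for child $k$, and let $\bar X_k$ be its mean over $j$. With probability at least $1-(d_1+d_2)e^{-\zeta}$,
$$\Big\|\sum_{k'=1}^{k}\big(\operatorname{Avg}_A[X_{k',j}]-\bar X_{k'}\big)\Big\|\le\frac{C\zeta Ar}{\sqrt m}$$
holds for every $k$ such that $\operatorname{rms}_j\|X_{k',j}\|\le As_{k'-1}$ for all $k'\le k$.

**Lemma 4.** Given the past, all leaves of an outer loop are accurate with probability at least $3/4$.

Together these lemmas give the main upper bound.

**Theorem 1.** Under Assumptions 1–3, AsyNVRSC satisfies
$$\mathbb E[f(\tilde x^{s+1})-f^*]\le\tfrac12\,\mathbb E[f(\tilde x^s)-f^*].$$
For all worker speeds, the expected time of an outer loop is at most $\zeta^5(C\log 2q)^D\sqrt q\;\mathcal T$.

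**Corollary 1.** Take $\log q=\sqrt{\log\bar\kappa\,\log\log\bar\kappa}$. For $\epsilon\le\mu R^2/2$, expected error $\epsilon$ is reached in expected time
$$\zeta^5\exp\!\Big(C\sqrt{\log\bar\kappa\,\log\log\bar\kappa}\Big)\;\mathcal T\,\log\frac{\mu R^2}{\epsilon}.$$

When the batch times have an affine bound, constant depth is enough.

**Corollary 2.** Suppose $t_\ell(m)\le c_\ell m+T_\ell$ for all $m$, with $c_\ell,T_\ell\ge0$, and take $q=\bar\kappa$. The expected time of an outer loop is at most
$$C\zeta^{11}\sum_{\ell=1}^2\Big(c_\ell\,n_\ell\sqrt{\kappa_\ell(n_\ell)}+T_\ell\sqrt{\kappa_\ell(1)}\Big). \tag{6}$$
If the workers within each pool are identical, the expected time of an outer loop is $O(\zeta^{11}\mathcal T)$.

For $W$ workers of unit speed we may take $c_\ell=1/W$ and $T_\ell=1$. This corresponds to the setting of Shen et al. (2018), where the delay is proportional to $W$. Their bound $(N+\kappa^3)/W$, valid for restricted $W$, is replaced by
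$$\widetilde O\Big(\frac{N+N^{3/4}\sqrt\kappa}{W}+\sqrt\kappa\Big)\qquad\text{for every }W .$$
Since $N^{3/4}\sqrt\kappa\le N+\min\{\kappa^2,\kappa\sqrt N\}$, the case $W=1$ is also no worse, up to logarithms, than each sequential bound for (1) quoted in Section 1.

### 4.2 Lower Bound

The next theorem applies to every algorithm in the model of Section 2, including those that use stale answers or choose indices adaptively.

**Theorem 2.** Fix $n_1,n_2$, the worker times, and positive constants $\mu\le L_f$, $L_F,L_G,B_F,B_G$ with $\max\{\kappa_F,\kappa_G\}\ge4$. There exist $R$, dimensions $d_1,d_2$, and a distribution over problems satisfying Assumptions 1–3 and $f(\tilde x^0)-f^*\le\mu R^2/2$, with the following property. If each query takes exactly its allowed time, then the output $\hat x$ of any randomized algorithm that stops by time $c\mathcal T$ satisfies
$$\mathbb E[f(\hat x)-f^*]\ge\mu R^2/26 .$$
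The dimensions are polynomial in $N$, $\kappa$ and the number of queries that can be started within time $\mathcal T$.

To compare the two theorems, run five outer loops of AsyNVRSC, and return $\tilde x^0$ if they take more than 32 times the bound on their expected time. The expected error is then at most $\mu R^2/32$. Hence $\mathcal T$ is the minimax time for this accuracy, up to the factors in Corollaries 1 and 2.

The lower bound is a worst case over $R$ and the dimensions, within the mean-square class of Assumptions 1 and 3. We do not claim that the factor $\log(1/\epsilon)$ is necessary.

## 5 Examples

We evaluate (2) on three systems. Let $n_1=n_2=n$ and $\kappa_f=\kappa_F=\kappa_G=\kappa\ge\max\{4,\sqrt n\}$, and let both pools have the same batch time $t(m)$. Then
$$\mathcal T\asymp\sqrt\kappa\,\max_{m\le n}\ t(m)\,m^{-1/4}.$$

**Identical workers.** With $W$ workers of unit speed, $\mathcal T\asymp\sqrt\kappa\,(1+n^{3/4}/W)$. Up to logarithms, linear speedup is possible exactly when $W\lesssim n^{3/4}$.

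**One fast worker and many slow ones.** Take one worker with time $1$ and $n$ workers with time $n^{1/4}$. Then $t(m)=\min\{m,n^{1/4}\}$ for $m\le n$, and $\mathcal T\asymp n^{3/16}\sqrt\kappa$. The maximum is attained at the intermediate size $m\asymp n^{1/4}$.

The query complexity divided by the total throughput is only of order $\sqrt\kappa$. So is the number of sequential rounds multiplied by the fastest time. Theorem 2 exceeds both by a polynomial factor.

**Gradually slower workers.** Take $n$ workers with times $\tau_w=w^{1/4}$. Then $(3m/4)^{1/4}\le t(m)\le m^{1/4}$ for $m\le n$, so $\mathcal T\asymp\sqrt\kappa$. This is the time that accelerated gradient descent would need if a full gradient cost one unit.

Every affine bound $t(m)\le c_1m+T_1$ has $c_1n^{3/4}+T_1\gtrsim n^{3/16}$. Thus (6), although nearly optimal for identical workers, gives at best $n^{3/16}\sqrt\kappa$ here. The intermediate depths in Corollary 1 remove this polynomial loss.

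## 6 Conclusion

Formula (2) gives the time needed for strongly convex composition optimization on workers of arbitrary speeds, up to a subpolynomial factor. One algorithm attains it on all systems. We have not optimized constants or logarithmic powers, and we make no claim about practical performance. It remains open whether the gap can be made polylogarithmic on every system.

## Appendix A: Some Basic Lemmas

In the appendices, the constants $C$ do not depend on $C_0$.

**Lemma 5** (matrix Freedman inequality; Tropp 2011, Corollary 1.3). Let $Y_p$ be martingale differences of size $d\times d'$ with $\|Y_p\|\le B$. Suppose that $\|\sum_p\mathbb E_{p-1}Y_pY_p^\top\|$ and $\|\sum_p\mathbb E_{p-1}Y_p^\top Y_p\|$ are at most $v$. Then
$$\mathbb P\Big(\exists k:\ \Big\|\sum_{p\le k}Y_p\Big\|\ge u\Big)\le(d+d')\exp\Big(-\frac{u^2/2}{v+Bu/3}\Big).$$

Matrix concentration was used for Jacobian estimates by Wu and Grimmer (2024).

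**Lemma 6.** Let $h$ be $\lambda$-strongly convex, and let $h'-h$ be affine with gradient $g$. With $\rho$ normalized by $\lambda$, we have $\rho_{h'}(x)\le\rho_h(x)+\|g\|/\lambda$.

*Proof.* Let $p$ minimize $h$ and put $\rho=\rho_h(x)$. For every $z$,
$$h'(x)-h'(z)\le\tfrac\lambda2\rho^2-\tfrac\lambda2\|z-p\|^2+\|g\|(\rho+\|z-p\|)\le\tfrac\lambda2\big(\rho+\|g\|/\lambda\big)^2.\qquad\square$$

**Lemma 7.** Let $\omega(u)=B_G\min\{L_Fu,2B_F\}$. This function is nondecreasing and subadditive, and $\omega(ku)\le k\omega(u)$ for $k\ge1$. For $y,y'\in\mathcal Y$ and $u\ge0$,
$$B_G\operatorname{rms}_i\|\nabla F_i(y)-\nabla F_i(y')\|\le\omega(\|y-y'\|),$$
$$\omega(B_Gu)\le\mu\kappa_Fu,\qquad \omega(L_Gu)\le\mu\sqrt{2\kappa_F\kappa_Gu}.$$

*Proof.* The function $\omega$ is nondecreasing and concave, and $\omega(0)=0$. The first displayed bound follows from Assumptions 1 and 3, and the second is immediate. The third follows from $\min\{a,b\}\le\sqrt{ab}$. $\square$

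**Lemma 8.** The children of a stage of depth $i\ge1$ and radius $r$ satisfy
$$s_k\le r\sqrt{a_i/a_{i+1}},\qquad \sum_ks_k\le130\,r,\qquad a_ir\le2^{19}a_{i+1}s_k. \tag{7}$$
An outer loop contains at most $\zeta^4(C\log2q)^D\sqrt{a_i}$ stages of depth $i\ge1$.

*Proof.* By Algorithm 2, $\theta_i^2r/20\le s_k\le13\theta_ir$, and the radii sum to at most $(5/\theta_i)\cdot26\theta_ir$. Since $\theta_i=2^{-7}\sqrt{a_i/a_{i+1}}$, this gives (7).

There are at most $\zeta$ stages of depth $0$. A stage of depth $j$ has at most $5M_j/\theta_j$ children, where $M_j=\lceil\log_2(260/\theta_j)\rceil$. We have $M_0\le CD\zeta$, and $M_j\le C\log2q$ for $j\ge1$. Finally, $\prod_{j<i}\theta_j^{-1}=2^{7i}Z\sqrt{a_i}$. Multiplying these bounds proves the claim. $\square$

## Appendix B: Convergence Analysis for Section 4.1

**Proof of Lemma 1.** Let $t=t_\ell(m)$, and draw each worker's sequence of slots in advance. A worker with $\tau_{\ell,w}\le t$ finishes any old query, and then its first $k\lfloor t/\tau_{\ell,w}\rfloor$ new ones, within time $(k+1)t$. Together these are at least $km$ independent uniform slots. The batch therefore lasts longer than $(k+1)t$ with probability at most $\min\{1,me^{-k}\}$. Summing over $k\ge0$ and adding the first interval of length $t$ gives the bound. $\square$

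**Proof of Lemma 2.** Complete the segment by using exact gradients at all later leaves. We may then assume that every leaf is accurate. Omit the projection $\Pi_{\mathcal X}$ for now. We show by downward induction on depth that a stage which starts with $\rho_h(x)\le r$ has the stated properties, as do all its descendants.

*Leaves.* Put $L'=\lambda_D+L_f$ and let $e$ be the gradient error. Smoothness gives
$$h(x^+)\le h(x)-\frac{\|\nabla h(x)\|^2}{2L'}+\frac{\|e\|^2}{2L'} .$$
By strong convexity and $\lambda_D\ge7L_f$,
$$\rho_h(x^+)^2\le\Big(1-\frac{\lambda_D}{L'}\Big)r^2+\frac{\|e\|^2}{\lambda_D^2}\le\frac{r^2}8+\frac{r^2}9\le\frac{r^2}4 .$$
In particular $\|x^+-x\|\le3r/2$.

*Other stages.* Write $\lambda=\lambda_i$, $\lambda'=\lambda_{i+1}$ and $\theta=\theta_i$, and let $p$ minimize $h$. Define
$$v_k=x_{k-1}+\frac{x_k-x_{k-1}}\theta,\qquad E_k=\rho_h(x_k)^2+\|v_k-p\|^2 .$$
We prove by induction on $k$ that
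$$\sqrt{E_k}\le\sqrt2\,(1-\theta/2)^k\,r+r/4\le2r. \tag{8}$$
This holds for $k=0$. Assume it holds up to $k$.

We first check that $\rho_{h_k}(x_k)\le13\theta r$. For $k=0$ we have $h_0(x_0)-\min h_0\le h(x_0)-\min h$, so $\rho_{h_0}(x_0)\le\theta r$. For $k\ge1$, (8) gives
$$\|x_j-x_{j-1}\|=\theta\|v_j-x_{j-1}\|\le4\theta r\qquad(j\le k),$$
so $\|\bar x_k-\bar x_{k-1}\|\le12\theta r$. The previous iteration ended with $\rho_{h_{k-1}}(x_k)\le\theta^2r/20$, and Lemma 6 gives the required bound.

By the induction on depth, the children in iteration $k$ halve this bound repeatedly. They end with
$$\rho_{h_k}(x_{k+1})\le\varepsilon:=\theta^2r/20 .$$
Thus $x_{k+1}$ is within $\varepsilon$ of the minimizer of $h_k$. Strong convexity of $h_k$ gives, for every $z$,
$$h(x_{k+1})+\frac{\lambda'}2\|z-x_{k+1}\|^2\le h(z)+\frac{\lambda'-\lambda}2\|z-\bar x_k\|^2+\frac{\lambda'\varepsilon^2}2+\lambda'\varepsilon\|z-x_{k+1}\|. \tag{9}$$

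Take $z=(1-\theta)x_k+\theta p$. Since $\bar x_k=(x_k+\theta v_k)/(1+\theta)$,
$$z-x_{k+1}=\theta(p-v_{k+1}),\qquad z-\bar x_k=\theta\Big(p-\frac{v_k+\theta x_k}{1+\theta}\Big).$$
Using $(\lambda'-\lambda)\theta^2=\lambda(1-\theta^2)$ and convexity of the squared norm,
$$\frac{\lambda'-\lambda}2\|z-\bar x_k\|^2\le\frac\lambda2(1-\theta)\big(\|v_k-p\|^2+\theta\|x_k-p\|^2\big).$$
Strong convexity of $h$ also gives
$$h(z)\le(1-\theta)h(x_k)+\theta h(p)-\frac\lambda2\theta(1-\theta)\|x_k-p\|^2 .$$

Substitute both bounds into (9). The terms in $\|x_k-p\|^2$ cancel, and we obtain
$$E_{k+1}\le(1-\theta)E_k+(\varepsilon/\theta)^2+2(\varepsilon/\theta)\sqrt{E_{k+1}} .$$
Hence $\sqrt{E_{k+1}}\le(1-\theta/2)\sqrt{E_k}+(1+\sqrt2)\theta r/20$, which proves (8).

After $\lceil4/\theta\rceil$ iterations, $\rho_h(x)\le(\sqrt2e^{-2}+1/4)r\le r/2$. Moreover $\|x_k-x_0\|\le3r$, and the children in one iteration move $x$ by at most $4\cdot26\theta r\le r$. This completes the induction on depth.

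*Depth 0.* The values $f(\tilde x^s)$ do not increase, and $\rho_f\le\|\nabla f\|/\mu$. So the first stage of depth $0$ starts with $\rho_f(x)\le r$, and each later one starts with the halved bound. All these stages start within $2R$ of $\tilde x^0$ and move at most $4R$. Thus $x$ stays in $\mathcal X$, and the projection has no effect. $\square$

**Proof of Lemma 3.** If $m=1$, the sum has norm at most $\sum_kAs_{k-1}\le130Ar$.

Let $m\ge2$. The family $(X_{k,j})_j$ is determined before its indices are drawn. We may therefore stop the process just before the first $k$ that violates the rms bound.

Truncation changes the mean of update $k$ by at most
$$\frac{\operatorname{rms}_j\|X_{k,j}\|^2}{\sqrt m\,As_{k-1}}\le\frac{As_{k-1}}{\sqrt m},$$
where the numerator is the square of the rms. By (7), the total bias is at most $130Ar/\sqrt m$.

The centered truncated samples, divided by $b$, are martingale differences. By (7) and the choice of $b$, each has norm at most $2\sqrt mAs_{k-1}/b\le2Ar/\sqrt m$. Both predictable variations have norm at most
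$$\sum_k\frac{A^2s_{k-1}^2}{b}\le\frac{130A^2r^2}{m}.$$
Apply Lemma 5 with $u=C\zeta Ar/\sqrt m$. $\square$

**Proof of Lemma 4.** Since $q^D\le\bar\kappa^7$, we have $(C\log2q)^D\le\bar\kappa^{C'}$ for an absolute constant $C'$. By Lemma 8, an outer loop involves at most $\zeta^4\bar\kappa^C$ events of Lemma 3. For large $C_0$ they all hold with probability at least $3/4$. We work on this event.

Proceed through the stages in the order in which they start, and suppose that all earlier leaves were accurate. Lemma 2 then gives $\|e_k\|\le4s_{k-1}$ for every update made so far.

Consider a child of a stage of depth $i\ge1$, and let $x$ be the child's starting point. Let $r_1,\dots,r_i$ be the radii of its ancestors, and put $\Sigma_i=\max_{1\le j\le i}a_jr_j$. By (7), the radius $s$ of this child or of any sibling satisfies
$$\Sigma_i\le2^{19D}a_{i+1}s. \tag{10}$$

Put $\nu_j=0$ if type 2 is exact at depth $j$, and $\nu_j=m_{2,j}^{-1/2}$ otherwise. The definition of $\alpha_2$ gives
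$$\kappa_G\nu_j\le a_j,\qquad \kappa_F\kappa_G\nu_j\le a_j\max\{a_j,\kappa_G\}. \tag{11}$$
The exact depths form an initial interval, so the inner errors vanish at those depths.

*Jacobians.* The terms in (3) have rms at most $A_Js_{k-1}$. Adding the bounds of Lemma 3 along the ancestors gives
$$\|\hat J-\nabla G(x)\|\le C\zeta L_G\sum_{j\le i}\nu_jr_j. \tag{12}$$
By (11), $B_F\|\hat J-\nabla G(x)\|\le C\zeta D\mu\Sigma_i$.

*Inner values.* We bound the amount by which $\|\hat G-G(x)\|$ can exceed the error of the parent's record.

If $\beta_i=0$, the terms in (4) have rms at most $4B_Gs_{k-1}$. The excess is then at most $C\zeta B_G\nu_ir_i$. Here $a_i<\kappa_G$, so (11) gives $\kappa_F\nu_i\le a_i$. By Lemma 7, $\omega$ of the excess is at most $C\zeta\mu a_ir_i$.

If $\beta_i=1$, Taylor's formula and Minkowski's inequality bound the rms by $L_G\|e_k\|^2/2\le8L_Gr_is_{k-1}$. Update $k$ changes the error by its sampling error plus
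$$\big(\hat J_{k-1}-\nabla G(x^{(k-1)})\big)e_k .$$
By Lemma 3, (7) and (12), the excess is at most $C\zeta L_Gr_i\sum_{j\le i}\nu_jr_j$. Here $a_i\ge\kappa_G$, so (11) gives $\kappa_F\kappa_G\nu_j\le a_ja_i$ for every $j\le i$. By Lemma 7, $\omega$ of the excess is at most
$$C\zeta\mu\sum_{j\le i}\sqrt{a_jr_j\,a_ir_i}\le C\zeta D\mu\Sigma_i .$$

Sum over the ancestors and use $G(x)\in\mathcal Y$. This gives
$$\omega(\|\hat y-G(x)\|)\le \mathcal E_i:=C\zeta D^2\mu\Sigma_i. \tag{13}$$

*Outer gradients.* Let $\eta_k=B_G\|\hat U_k-\nabla F(G(x^{(k)}))\|$, so that $\eta_0$ is the error of the parent. There are three cases for $k\ge1$.

If type 1 is exact, then $\eta_k\le\mathcal E_i$ by (13).

If $m_{1,i}=1$, then $\hat U_k=\hat U_0$ and $\kappa_F\le a_i$. By Lemma 2, $\eta_k\le\eta_0+4\mu a_ir_i$.

If $m_{1,i}\ge2$, then $a_i<\kappa_1(1)$. Since $\kappa_1(1)$ is one of the $a_j$, we have $a_{i+1}\le1+\kappa_F$. By Lemma 7, (10) and (13), the rms of the terms in (5), multiplied by $B_G$, is at most
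$$4\mu\kappa_Fs_{k-1}+2\mathcal E_i\le C\zeta2^{21D}\mu(1+\kappa_F)s_{k-1}\le B_GA_Us_{k-1}.$$
The last step holds for large $C_0$. Lemma 3 therefore applies. Since $(1+\kappa_F)/\sqrt{m_{1,i}}\le a_i$, it gives
$$\eta_k\le\eta_0+2\mathcal E_i+C\zeta Z\mu a_ir_i .$$

In every case $\eta_k\le\eta_0+C\zeta Z\mu\Sigma_i$.

*Leaves.* If $D=1$, the records of the leaves are exact. Otherwise consider a leaf of radius $r_D$. Sum the preceding bounds over its ancestors and use (10):
$$\begin{aligned}\|\hat J^\top\bar U-\nabla f(x)\|&\le B_F\|\hat J-\nabla G(x)\|+B_G\|\hat U-\nabla F(G(x))\|\\&\le C\zeta ZD\,2^{19D}\mu a_Dr_D\le\frac C\zeta\,\lambda_Dr_D .\end{aligned}$$
For large $C_0$ the leaf is accurate, which completes the induction. $\square$

**Proof of Theorem 1.** Smoothness gives $r\le\sqrt{\kappa_f}\,\rho_f(\tilde x^s)$ in Phase 1. If all leaves are accurate, Lemma 2 shows that Phase 2 ends with $\rho_f(x)\le\rho_f(\tilde x^s)/2$, so the error is divided by at least four. Otherwise the error does not increase. By Lemma 4, the expected ratio is at most $1/4+1/4$.

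We turn to the time. Steps 1 and 3 of Algorithm 1 use four full batches. By Lemmas 1 and 8, the type $\ell$ batches for records of depth $i+1$ take expected total time at most
$$\zeta^5(C\log2q)^D\,\sqrt{a_{i+1}}\;t_\ell(\text{batch size}). \tag{14}$$

For exact records, $a_{i+1}\le\kappa_\ell(n_\ell)$. This is clear for $a_1=1$. For $i\ge1$ it holds because $a_i<\kappa_\ell(n_\ell)$ and $\kappa_\ell(n_\ell)$ is one of the $a_j$. Hence $\sqrt{a_{i+1}}\,t_\ell(n_\ell)\le\mathcal T$.

If $m=m_{\ell,i}=1$, there are no queries. If $m\ge2$, minimality of $m$ gives $a_i<\kappa_\ell(m-1)$, and $2b\le4(m-1)$. Hence
$$\sqrt{a_{i+1}}\;t_\ell(2b)\le4\sqrt q\,\sqrt{\kappa_\ell(m-1)}\;t_\ell(m-1)\le4\sqrt q\,\mathcal T .$$
Sum over the $D$ depths and the two types. $\square$

**Proof of Corollary 1.** Substitute $D\le6+\log\kappa_f/\log q$ into Theorem 1, and run $\lceil\log_2(\mu R^2/\epsilon)\rceil$ outer loops. $\square$

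**Proof of Corollary 2.** Now $D\le6$, so the prefactor in (14) is at most $C\zeta^{11}$. The function $\kappa_\ell(m)$ is nonincreasing, and $m\sqrt{\kappa_\ell(m)}$ is nondecreasing. The cost of exact records is therefore within (6).

For sampled records, $a_i<\kappa_\ell(m-1)$ and $a_{i+1}\le\kappa_\ell(1)$. Thus
$$\begin{aligned}\sqrt{a_{i+1}}\,(2c_\ell b+T_\ell)&\le2c_\ell m\sqrt{a_i}+(2c_\ell+T_\ell)\sqrt{\kappa_\ell(1)}\\&\le6c_\ell n_\ell\sqrt{\kappa_\ell(n_\ell)}+T_\ell\sqrt{\kappa_\ell(1)} .\end{aligned}$$
This proves (6).

For $W_\ell$ identical workers with time $\tau_\ell$, take $c_\ell=\tau_\ell/W_\ell$ and $T_\ell=\tau_\ell$. Then $c_\ell n_\ell\le t_\ell(n_\ell)$ and $T_\ell=t_\ell(1)$, so the sum in (6) is at most $2\mathcal T$. $\square$

## Appendix C: Lower Bound Analysis for Section 4.2

We build a chain of about $\sqrt{\kappa_\ell(m)}$ links, each of which takes about $m$ new queries of type $\ell$ to cross. The chain is a smoothed maximum, as in Guzmán and Nemirovski (2015). Random rotations are used as in Woodworth and Srebro (2016), and the cutoff that isolates the next link is in the spirit of Arjevani et al. (2023).

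### C.1 The Chain

Fix an integer $K\ge2$ and $\delta\in(0,1/2]$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $z\in\mathbb R^K$, let $P_kz=(z_1,\dots,z_k,0,\dots,0)$. Define
$$\phi(z)=\max_{p\ge0,\ \sum_kp_k=1}\Big\{\sum_{k=1}^Kp_k(z_k-4k)-\tfrac12\|p\|^2\Big\}.$$
This function is convex, $1$-Lipschitz and $1$-smooth. For $1\le k<K$ define
$$\Delta_k(z)=\chi\Big(\delta^{-2}\sum_{j>k}\big(|z_j|-\delta/\sqrt K\big)_+^2\Big)\,\big[\phi(z)-\phi(P_kz)\big].$$
Let $O_k=\{z:|z_j|<\delta/\sqrt K\text{ for all }j>k\}$.

**Lemma 9.**

(a) $\Delta_k$ vanishes outside $\{z_k\le-2,\ \|z-P_kz\|\le1\}$. These closed sets are pairwise disjoint.

(b) $|\Delta_k|\le2\delta$, $\|\nabla\Delta_k\|\le C$, and $\nabla\Delta_k$ is $(C/\delta)$-Lipschitz.

(c) On $O_k$ with $k<K$, we have $\phi-\Delta_k=\phi\circ P_k$ and $\Delta_k=\Delta_k\circ P_{k+1}$. Moreover, $\Delta_j=0$ there for $j>k$, and $\Delta_j=\Delta_j\circ P_k$ for $j<k$.

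*Proof.* The maximizer in $\phi$ has the form $p_j=(z_j-4j-\vartheta)_+$ for some $\vartheta$. Suppose $z_k\ge-2$ and $z_j\le1$ for all $j>k$. Then $p_k\le1$ gives $\vartheta\ge-4k-3\ge z_j-4j$, so $p_j=0$ for $j>k$. The same holds at $P_kz$. Therefore
$$z_k\ge-2\ \text{ and }\ z_j\le1\ (j>k)\quad\Longrightarrow\quad\phi(z)=\phi(P_kz). \tag{15}$$

On the support of the cutoff in $\Delta_k$, we have $\|z-P_kz\|\le2\delta\le1$. Together with (15), this proves (a).

On the same set, the bracket has absolute value at most $2\delta$. Its gradient has norm at most $2$ and is $2$-Lipschitz. The gradient of the cutoff has norm at most $C/\delta$ and is $(C/\delta^2)$-Lipschitz. The product rule gives (b).

On $O_k$ the cutoff in $\Delta_k$ equals $1$, and (a) gives $\Delta_j=0$ for $j>k$. For $j<k$, the cutoff in $\Delta_j$ takes the same value at $z$ and at $P_kz$. If this value is nonzero, then $|z_k|\le1$, and (15) gives $\Delta_j(z)=\Delta_j(P_kz)$. Applying the last identity on $O_{k+1}\supseteq O_k$ gives $\Delta_k=\Delta_k\circ P_{k+1}$. $\square$

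By (a), near any point at most one $\Delta_k$ is nonzero. The derivative bounds for the sums below therefore carry no factor depending on $K$.

Let $V=(v_1,\dots,v_K)$ be a uniformly random orthonormal system in $\mathbb R^d$. For a scale $\sigma>0$, put
$$L=16\mu K^2,\qquad z(x)=V^\top x/\sigma,\qquad f(x)=L\sigma^2\phi(z(x))+\tfrac\mu2\|x\|^2. \tag{16}$$
This function is $\mu$-strongly convex and $(L+\mu)$-smooth. Take $\tilde x^0=0$ and define $R$ by $\mu R^2=26KL\sigma^2$. Note that $\mu R\le2L\sigma$.

**Lemma 10.** We have $f(0)-f^*\le\mu R^2/2$. If $|z_K(x)|\le1$, then $f(x)-f^*\ge\mu R^2/13$.

*Proof.* Taking $p$ uniform gives
$$\frac{f(x)}{L\sigma^2}\ge-\frac{\|z\|}{\sqrt K}-5K+\frac{\|z\|^2}{32K^2}\ge-13K .$$
Also $f(0)\le0$, which proves the first claim.

At $x=-8K\sigma\sum_kv_k$ we have $f(x)\le(-6K-4)L\sigma^2$. If $|z_K(x)|\le1$, taking $p_K=1$ gives $f(x)\ge(-4K-3/2)L\sigma^2$. The difference is at least $2KL\sigma^2=\mu R^2/13$. $\square$

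### C.2 Three Compositional Representations

Fix $\ell$ and $m\in[n_\ell]$. Choose disjoint groups $I_1,\dots,I_m\subseteq[n_\ell]$, each of size $\lfloor n_\ell/m\rfloor$. Each group has relative size $\pi\in[1/(2m),1/m]$.

**Instances A and B.** Take $\delta=1/2$. Draw $g_1,\dots,g_{K-1}$ independently and uniformly from $[m]$, independently of $V$. For $i\in[n_\ell]$ put
$$\gamma_{i,k}=\pi^{-1}\mathbf 1\{i\in I_{g_k}\}-1,\qquad H_i=\phi+\sum_{k<K}\gamma_{i,k}\Delta_k,$$
$$h_i(x)=L\sigma^2H_i(z(x))+\tfrac\mu2\|x\|^2 .$$
Over $i$, the coefficients $\gamma_{i,k}$ have mean zero and rms at most $\sqrt{2m}$. So the $h_i$ average to $f$. By Lemma 9, their gradients have rms at most $C\sqrt mL\sigma$ on $\mathcal X$, and rms Lipschitz constant at most $C\sqrt mL$. Choose $\sigma=B_FB_G/(C\sqrt mL)$.

- Instance A has $\ell=1$, $G_j(x)=B_Gx$ and $F_i(y)=h_i(y/B_G)$. The component assumptions hold if $L\le c\mu\kappa_F/\sqrt m$.
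- Instance B has $\ell=2$, $d_2=1$, $G_j=h_j/B_F$ and $F_i(y)=B_Fy$. They hold if $L\le c\mu\kappa_G/\sqrt m$.

**Instance C.** Here $\ell=2$. The outer function conceals each link unless its argument contains information from more than half of the inner groups.

Let $(u_{k,g})_{k<K,\,g\le m}$ be a uniformly random orthonormal system in $\mathbb R^d$, independent of $V$. Put $\eta=\sqrt m\,\delta B_G\sigma$. For $j\in I_g$ define
$$G_j(x)=\Big(\frac{B_G}2x,\ \ \eta\sum_{k<K}\chi\big(z_k(x)+2\big)\,u_{k,g}\Big)\in\mathbb R^{2d}.$$
For an index in no group, the second block is zero.

For $y=(y',y'')$, put $x'=2y'/B_G$, $z=z(x')$ and $\xi_{k,g}=\langle u_{k,g},y''\rangle/(\eta\pi)$. Define
$$\Gamma_k(y'')=\chi\Big(\frac1m\sum_{g=1}^m\big(1-\chi(\xi_{k,g})\big)\Big),$$
$$F_i(y)=L\sigma^2\Big[\phi(z)-\sum_{k<K}\Gamma_k(y'')\Delta_k(z)\Big]+\frac\mu2\|x'\|^2. \tag{17}$$

Suppose $y=G(x)$ and $\Delta_k(z)\ne0$. Then $z_k\le-2$, so every $\xi_{k,g}$ equals $1$ and $\Gamma_k=0$. Hence $F\circ G$ is the function (16).

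As a function of $(\xi_{k,g})_g$, the factor $\Gamma_k$ has gradient norm at most $C/\sqrt m$ and Hessian norm at most $C/m$. In the variable $y''$, these bounds become $C/(\delta B_G\sigma)$ and $C/(\delta B_G\sigma)^2$. By Lemma 9 there is an absolute constant $C_1\ge1$ such that, on $\mathcal Y$ and $\mathcal X$,
$$\|\nabla F_i\|\le\frac{C_1L\sigma}{B_G},\qquad \operatorname{Lip}(\nabla F_i)\le\frac{C_1L}{\delta B_G^2},$$
$$\|\nabla G_j\|\le B_G\Big(\frac12+C_1\sqrt m\,\delta\Big),\qquad \operatorname{Lip}(\nabla G_j)\le\frac{C_1\sqrt m\,\delta B_G}\sigma .$$

Choose $\sigma=B_FB_G/(C_1L)$ and $\delta=C_1L/(\mu\kappa_F)$. The first two bounds then equal $B_F$ and $L_F$. The other two are at most $B_G$ and $L_G$, and $\delta\le1/2$, provided that
$$2C_1^2\sqrt m\,L\le\mu\kappa_F,\qquad C_1^3\sqrt m\,L^2\le\mu^2\kappa_F\kappa_G .$$
Thus Instance C satisfies the component assumptions whenever
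$$L\le c\mu\min\Big\{\frac{\kappa_F}{\sqrt m},\ \frac{\sqrt{\kappa_F\kappa_G}}{m^{1/4}}\Big\}.$$

### C.3 The Time to Cross the Chain

**Lemma 11.** Let $d$ be sufficiently large. In each of the three instances, an algorithm that stops before time $(K-1)t_\ell(m)/16$ has $\mathbb E[f(\hat x)-f^*]\ge\mu R^2/26$.

*Proof.* Fix the random bits of the algorithm, and process simultaneous events in a fixed order. We may assume $\hat x\in\mathcal X$, since every point outside $\mathcal X$ is worse than $0$.

*A simulated run.* The simulation has a state $k$ and a set of *released* vectors. It begins in state $1$ with $v_1$ released. On entering state $k+1$, it releases $v_{k+1}$ and, in Instance C, all the vectors $u_{k,g}$. It stops if it reaches state $K$. A query started in state $k$ is answered as follows.

In Instances A and B, a type $\ell$ query with index $i$ is answered with $H_i$ replaced by
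$$\phi\circ P_k+\sum_{j<k}\gamma_{i,j}\,\Delta_j\circ P_k+(\gamma_{i,k}+1)\,\Delta_k\circ P_{k+1}. \tag{18}$$
The last term vanishes unless $i\in I_{g_k}$. State $k$ ends at the first completion of a type $\ell$ query that was started in state $k$ and has $i\in I_{g_k}$. Queries of the other type involve no hidden data and are answered exactly.

In Instance C, an inner query is answered with only the first $k$ terms of the sum in $G_j$. If $j\in I_g$, its completion releases $u_{k,g}$. An outer query is answered with the bracket in (17) replaced by
$$\phi(P_kz)-\sum_{j<k}\Gamma_j(y'')\Delta_j(P_kz).$$
State $k$ ends once more than $m/2$ of the vectors $u_{k,g}$ have been released.

*The simulation agrees with the true run.* Every completed answer, and every decision to release a vector, is determined by the $g_k$ and the vectors released so far. Conditional on these, rotation invariance shows that each unreleased vector is uniform on the unit sphere of a subspace of dimension at least $d-Km$. Its inner product with a currently chosen point $y$ thus has conditional second moment at most $\|y\|^2/(d-Km)$.

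Call a query point or an output *typical* if the following hold when it is chosen:

- $|z_j|<\delta/\sqrt K$ for every unreleased $v_j$;
- for an outer query in Instance C, $\xi_{j,g}<1/2$ for every unreleased $u_{j,g}$.

The points lie in $\mathcal X$ or $\mathcal Y$, whose radii do not depend on $d$. The number of points is bounded in terms of the worker times. By Chebyshev's inequality and a union bound, all points are typical with probability at least $3/4$, once $d$ exceeds a polynomial in $K$, $m$, $1/\delta$ and that number.

A typical query started in state $k$ has $z\in O_k$. For an outer query in Instance C, at least $m/2$ of the $\xi_{k,g}$ are below $1/2$, so $\Gamma_k=1$ near the query point. By Lemma 9(c), the substituted function agrees with the true one near the query point in every case. If all points are typical, the two runs therefore coincide until state $K$ is reached.

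*Each state is usually long.* Call a state *short* if it is entered and then ends in less than $t_\ell(m)/8$ time. In Instance C no state is short. Indeed, more than $m/2$ inner queries must both start and finish during it, and $t_\ell(\lceil m/2\rceil)\ge t_\ell(m)/2$.

In Instances A and B, fix all hidden data except $g_k$. The run up to the start of state $k$ does not depend on $g_k$. Continue it with the last term of (18) deleted and with the state never ending. This continuation is also independent of $g_k$, and it agrees with the simulation until state $k$ ends.

Since $t_\ell(\lceil m/8\rceil)\ge t_\ell(m)/8$, fewer than $m/8$ type $\ell$ queries of the continuation start and finish in less than $t_\ell(m)/8$ time. State $k$ is short only if one of their indices lies in $I_{g_k}$. This has probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$ at most half of the $K-1$ states are short. In that case state $K$ is not reached before time $(K-1)t_\ell(m)/16$.

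With probability at least $1/2$, this event occurs and all points are typical. Then $|z_K(\hat x)|\le1$, and Lemma 10 completes the proof. $\square$

**Proof of Theorem 2.** Choose $\ell$ and $m$ with $t_\ell(m)\sqrt a\ge\mathcal T/2$, where $a=\kappa_\ell(m)$. Let $a_*$ be a large absolute constant.

*The case $a\ge a_*$.* One of the nonconstant summands of $\alpha_\ell(m)$ is at least $a/3$. Use Instance A, B or C according to that summand. Take $K=\lfloor c'\sqrt a\rfloor$, where $c'$ is a small absolute constant and $a_*$ is large enough that $K\ge2$.

Then $L\le16c'^2\mu a$ satisfies the condition of the chosen instance, and $L+\mu\le\mu a\le L_f$. Since $(K-1)t_\ell(m)/16>c\mathcal T$ for small $c$, Lemma 11 applies. Also $1/\delta\le\max\{2,\kappa_F\}$, so the dimensions are polynomial as claimed.

*The case $a<a_*$.* It suffices to prove the bound for times below $t_\ell(n_\ell)/2$. Take $d_1=1$, $d_2=2$, $\tilde x^0=0$ and
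$$G_j(x)=\big(Q(x),\ \varepsilon\,b_{2,j}\,x\big),\qquad F_i(y)=P(y_1)+\varepsilon\,b_{1,i}\,y_2 .$$
If $\kappa_F\ge4$, let $Q(x)=B_Gx/2$ and $P(y)=2\mu y^2/B_G^2$. Otherwise $\kappa_G\ge4$, and we let $Q(x)=\mu x^2/B_F$ and $P(y)=B_Fy/2$.

The coefficients $b_{\ell,\cdot}$ vanish except at one uniformly random index, where the coefficient is a uniform sign $\xi$. The coefficients of the other type all equal $1$. Then
$$f(x)-f^*=\frac\mu2(x+\xi R)^2,\qquad R=\frac{\varepsilon^2}{\mu n_\ell},$$
and Assumptions 1–3 hold for small $\varepsilon$.

Before time $t_\ell(n_\ell)/2$, fewer than $n_\ell/2$ queries of type $\ell$ are completed. With probability at least $1/2$, the run therefore coincides with the run in which all $b_{\ell,\cdot}$ vanish. On this event the output is independent of $\xi$, and its expected error is at least $\mu R^2/2$. The overall expected error is at least $\mu R^2/4$. $\square$

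## References

Allen-Zhu Z (2018) Katyusha X: practical momentum method for stochastic sum-of-nonconvex optimization. ICML.

Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023) Lower bounds for non-convex stochastic optimization. Mathematical Programming 199.

Güler O (1992) New proximal point algorithms for convex minimization. SIAM Journal on Optimization 2.

Guzmán C, Nemirovski A (2015) On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity 31.

Ivanova A, Vorontsova E, Pasechnyuk D, Gasnikov A, Dvurechensky P, Dvinskikh D, Tyurin A (2020) Oracle complexity separation in convex optimization. arXiv:2002.02706.

Kovalev D, Beznosikov A, Borodich E, Gasnikov A, Scutari G (2022) Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

Lian X, Wang M, Liu J (2017) Finite-sum composition optimization via variance reduced gradient descent. AISTATS.

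Lin H, Mairal J, Harchaoui Z (2015) A universal catalyst for first-order optimization. NeurIPS.

Nguyen LM, Liu J, Scheinberg K, Takáč M (2017) SARAH: a novel method for machine learning problems using stochastic recursive gradient. ICML.

Shen S, Xu L, Liu J, Guo J, Ling Q (2018) Asynchronous stochastic composition optimization with variance reduction. arXiv:1811.06396.

Tropp JA (2011) Freedman's inequality for matrix martingales. Electronic Communications in Probability 16.

Tyurin A, Gruntkowska K, Richtárik P (2024) Freya PAGE: first optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. arXiv:2405.15545.

Tyurin A, Richtárik P (2023) Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS.

Wang M, Fang EX, Liu H (2017) Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. Mathematical Programming 161.

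Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. NeurIPS.

Wu Y, Grimmer B (2024) Some unified theory for variance reduced prox-linear methods. arXiv:2412.15008.

Xu Y, Xu Y (2021) Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217.

Zhang J, Xiao L (2019a) A composite randomized incremental gradient method. ICML.

Zhang J, Xiao L (2019b) A stochastic composite gradient method with incremental variance reduction. arXiv:1906.10186.

Zhang J, Xiao L (2020) Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

Zhou D, Gu Q (2019) Lower bounds for smooth nonconvex finite-sum optimization. arXiv:1901.11224.

Zhou D, Xu P, Gu Q (2018) Stochastic nested variance reduction for nonconvex optimization. NeurIPS.
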